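# Tree Embeddings that Preserve Distances to Sets and their Applications to Min-Sum k-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

An embedding of a metric space is *α-preserving* for a minimization problem if no distance shrinks and the optimum grows by a factor of at most α. Czumaj and Sohler proposed this notion in their work on min-sum k-clustering, hoping that embeddings tailored to a problem would beat general-purpose ones. For random trees the general-purpose bound is $\Theta(\log n)$. We obtain three results that show how much can be gained.

The first result is an embedding theorem for sets. Given any $t$ subsets $A_1,\dots,A_t$ of a metric space $(P,d)$, we compute in expected polynomial time a random ultrametric $u\ge d$ with $\mathbf E[u(p,A_i)]\le \mathcal O(\log t)\cdot d(p,A_i)$ for every point $p$ and every $i$. The bound is optimal, and it depends neither on the number of points nor on the sizes of the sets. The theorem of Fakcharoenphol, Rao, and Talwar is the case in which the sets are all the singletons. It follows that any $t$ problems of k-median or facility location type share an $\mathcal O(\log t)$-preserving random tree.

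The second result is a single ultrametric that stretches all the distances $d(p,A_i)$ by $\mathcal O(t^4)$.

The third result is that every $n$-point metric has a random ultrametric that is $\mathcal O(\log\log n)$-preserving for min-sum k-clustering *for all k at once*, with no additional clusters. We prove a matching lower bound, even for random embeddings into $\ell_1$.

## 1 Introduction

A standard way to simplify a metric space is to replace it by a random tree in which no distance is shorter than before. Every $n$-point metric admits such a tree with expected stretch $\mathcal O(\log n)$ [12], and expanders show that this is optimal [2]. The guarantee concerns all pairs of points, so one embedding serves every problem whose cost is a sum of distances.

Clustering asks for less. A point has to be close to *some* suitable center, and it may change centers when the metric changes. Czumaj and Sohler [9] formalized this by requiring only that the embedding increase the *optimum* by a small factor. They named distributions over trees as a natural target and raised the prospect of guarantees stronger than the general ones.

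For a single k-median instance a 1-preserving tree always exists, as they observed: it consists of the edges of an optimal solution, completed to a tree. Such a tree encodes one answer and little else. To represent the space, a tree should be good for many questions, for example for all numbers of clusters, several objectives, or several populations of clients. We determine what this costs. For location problems the loss is the logarithm of the number of *problems*, whatever the number of points. For min-sum clustering with all values of $k$ it is $\Theta(\log\log n)$.

### 1.1 Related work

**Tree embeddings.** Random tree embeddings go back to Alon et al. [1] and Bartal [2]. The optimal bound is due to Fakcharoenphol, Rao, and Talwar [12]. The results closest to ours are the *terminal embeddings* of Gupta, Nagarajan, and Ravi [14] and of Elkin, Filtser, and Neiman [11]. They preserve the distances to $t$ given *points* with expected stretch $\mathcal O(\log t)$.

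**Distances to sets.** Hermelin et al. [15] introduced distance oracles that estimate the distance from a vertex to the nearest vertex with a given label; see also [8, 20]. These structures may answer different queries from different trees. We know of no earlier embedding into a tree, or a random tree, whose stretch for such distances depends only on the number of labels.

**Min-sum clustering.** Tree embeddings underlie the approximation algorithm of Bartal, Charikar, and Raz [3] and the $\mathcal O(\log n)$-approximation of Behsaz et al. [4]. For one given $k$, Czumaj and Sohler [9] construct an $\mathcal O(1)$-preserving embedding into a clique of $\mathit{poly}(k,\log n)$ points with attached stars. Recent work for a given $k$ includes coresets and dimension reduction [10] and a parameterized approximation scheme [16]. For k-median, one hierarchical clustering is within a constant factor of the optimum for all $k$ [21]. For min-sum clustering, the best bound we know for a tree distribution that is good for all $k$ is the general $\mathcal O(\log n)$.

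### 1.2 New contributions

First, we show that $t$ arbitrary sets can be treated as well as $t$ terminals: all distances to them are preserved with expected stretch $\mathcal O(\log t)$ (Theorem 11). This gives a random tree that is $\mathcal O(\log t)$-preserving for any $t$ location problems, under arbitrary constraints on the open facilities (Corollary 12). Both bounds are tight.

Second, we give a single ultrametric with stretch $\mathcal O(t^4)$ for these distances (Theorem 13). This bound holds for each point without taking expectations, so it also applies to k-center, k-means, and all monotone norms of the connection costs.

Third, we show that the best factor for min-sum clustering with all values of $k$ is $\Theta(\log\log n)$ (Theorems 15 and 17). The upper bound holds simultaneously for polylogarithmically many objectives and subsets of points. Randomization is necessary, since a single tree may lose $\Omega(\log n/\log\log n)$.

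Theorem 11 is algorithmic. Corollary 12 and Theorem 15 apply the construction to optimal solutions, so as stated they are existence theorems. Given $\gamma$-approximate solutions, their embeddings can be computed in expected polynomial time, with an additional factor $\gamma$. We do not claim a new approximation ratio for min-sum clustering.

**New concepts and techniques.** We weight each point of a set by the demand for it. While the weight around such a point stays within a factor $\mathit{poly}(t)$ of its own, padded partitions keep it together with its clients. Once the surrounding weight is much larger, we give up on padding and keep the tree nodes few and heavy instead. A heavy node can afford to *relocate* into itself one point of each set that it needs. Relocation is so rare that its damage is negligible. This handles $\mathcal O(\log t)$ consecutive scales. A further argument shows that the cost of the unserved demands decays geometrically from one range of scales to the next, which removes the dependence on $n$.

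Several ingredients are borrowed. Our partition combines the random radius of [5] with exponential clocks in the spirit of [19]. The telescoping of growth rates is from [12], and bounds on the number of cells that meet a ball appear in [18]. Greedy packing of heavy balls is familiar from [7]. Contraction of short edges is used in [2], and the passage from weighted averages to distributions is that of [1, 6].

### 1.3 Comparison with related techniques

**Terminal embeddings.** Declaring all points of the sets to be terminals gives $\mathcal O(\log\sum_i|A_i|)$, which can be $\Theta(\log n)$ already for $t=2$. Contracting each set to one terminal shrinks distances and is therefore not allowed.

**Preserving given assignments.** One might try to keep every client close to its original center. This fails for three clusterings. A cubic bipartite expander is the union of three perfect matchings, and every dominating tree stretches its average edge by $\Omega(\log n)$. Thus clients must be allowed to change centers. In min-sum clustering this may overload a center, because the cost of a point is multiplied by the size of its cluster. For this reason we prove a two-sided form of the embedding theorem: if a client has to leave its center, then that center is itself close to another one, and the two can be merged.

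## 2 Preliminaries

Let $(P,d)$ be a metric space with $n$ points. We write $B(x,r)$ for the closed ball, $d(p,A)=\min_{a\in A}d(p,a)$ with $d(p,\emptyset)=\infty$, and $z^+=\max\{z,0\}$. Running times count operations on real numbers at unit cost.

A metric $u$ on $P$ is *dominating* if $u\ge d$. We describe ultrametrics by sequences of successively coarser partitions that end with $\{P\}$. Each partition has a positive *value* that bounds the diameters of its parts, and the values are non-decreasing. For $x\ne y$, let $u(x,y)$ be the value of the first partition in which $x$ and $y$ are together. Then $u$ is a dominating ultrametric, and in particular a tree metric.

**Definition 1 (Preserving embeddings)** *A random dominating metric $u$ is* α-preserving *for a family of minimization problems if $\mathbf E[\mathit{Opt}(u)]\le\alpha\cdot \mathit{Opt}(d)$ for each problem in the family.*

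**Definition 2 (Demands)** *A* demand *$e$ consists of a* label *$A_e\subseteq P$, an* anchor *$a_e\in A_e$, a* client *$p_e\in P$, and a positive* length *$\ell_e\ge d(p_e,a_e)$. The client and the anchor are its* ends. *A partition* serves *$e$ if the ends lie in the same part, or if the part of each end contains a point of $A_e\setminus\{a_e\}$. For an ultrametric $u$, let*
$$\tau_u(e)=\min\Big\{u(p_e,a_e),\ \max\big\{u(p_e,A_e\setminus\{a_e\}),\,u(a_e,A_e\setminus\{a_e\})\big\}\Big\}.$$

Clearly $u(p_e,A_e)\le\tau_u(e)$. Moreover, $\tau_u(e)$ is at most the value of any partition of the sequence that serves $e$.

**Leaders.** Let $w$ be non-negative weights on $P$, let $w(S)=\sum_{y\in S}w(y)$, and let $\sigma>0$. Scan the points $y$ in order of non-increasing $w(B(y,\sigma))$, and keep $y$ if $B(y,\sigma)$ is disjoint from the balls of the points kept so far. The *$\sigma$-leader* of a non-empty set $v$ is the first kept point $y$ whose ball meets $B(x,\sigma)$ for some $x\in v$. We put $m_\sigma(v)=w(B(y,\sigma))$. Then $v$ meets $B(y,2\sigma)$, and
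$$m_\sigma(v)\ge w(B(x,\sigma))\qquad\text{for all }x\in v. \tag{1}$$
The kept balls are disjoint. So if, in a random family of sets, each point leads at most $q$ sets in expectation, then
$$\mathbf E\Big[\sum_v m_\sigma(v)\Big]\le q\cdot w(P). \tag{2}$$

## 3 New partitioning scheme for a bounded range of scales

In this section we deal with demands whose lengths differ by a factor polynomial in the number of labels. The next section removes this restriction.

### 3.1 The algorithm SoftPartition

The algorithm gets a pseudometric $d$, weights $w$, a scale $R$, and a parameter $0<\eta\le 1/10$. Let $\beta=2\ln(1/\eta)/R$. All random choices are independent.

> **SoftPartition**$(d,w,R,\eta)$
>
> 1. Choose $\rho$ uniformly from $[R,2R]$.
> 2. For each $y$ with $w(y)>0$, let $\pi(y)=w(y)/w(B(y,8R))$, and let $z_y$ be $\eta$ plus an exponential random variable of rate $\pi(y)$.
> 3. The *bid* of $y$ for a point $x$ is $z_y\cdot e^{\beta(d(x,y)-\rho)^+}$.
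> 4. If some bid for $x$ is below $1/\eta$, put $x$ into the cell of the lowest bidder. Otherwise, put $x$ into the *residual cell*.

We call the cells of the bidders *ordinary*. The residual cell may have any diameter.

**Lemma 3** *Let $x\in P$ and $0\le r\le R$.*

*(a) Every ordinary cell has diameter at most $6R$.*

*(b) Let $w(x)>0$ and $\gamma\ge w(B(x,9R))/w(B(x,R/2))$. The ball $B(x,R/2)$ meets the residual cell with probability at most $2e^{-1/(\eta\gamma)}$. If $r\le R/2$, then $B(x,r)$ meets more than one cell with probability at most $5\frac rR\ln(2\min\{\gamma,1/\eta\})$.*

*(c) The expected number of cells that meet $B(x,r)$ is at most $e^{\eta+2\beta r}$.*

*(d) Fix an indexed family of sets of diameter at most 2, called* stars. *Call an ordinary cell* deficient *if it meets some star without containing it, and it contains fewer than two stars. The expected number of deficient cells that meet $B(x,r)$ is at most $2(e^{4\beta}-1)e^{\eta+2\beta r}$.*

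**Proof:** A bid at distance at least $3R$ is at least $\eta e^{\beta R}=1/\eta$. This proves (a). It also shows that only the set $Y$ of bidders in $B(x,4R)$ matters for $B(x,R)$.

For $y\in Y$ we have $Y\subseteq B(y,8R)$, and so $\pi(Y)\le1$. Consider the *unshifted* experiment, in which $z_y=E_y/\pi(y)$ for $y\in Y$, with $E_y$ exponential of rate 1, and nothing else changes. The true joint density is at most $e^{\eta\pi(Y)}\le e^\eta$ times the unshifted one. We may therefore analyze the unshifted experiment and multiply each bound by $e^\eta$.

Put $\lambda_y(\xi)=\pi(y)e^{-\beta(d(x,y)-\xi)^+}$ and $Z(\xi)=\sum_{y\in Y}\lambda_y(\xi)\le 1$. For fixed $\rho$, write $\lambda_y^\pm=\lambda_y(\rho\pm r)$ and $Z^\pm=Z(\rho\pm r)$. The bids of $y$ on $B(x,r)$ lie between $E_y/\lambda_y^+$ and $E_y/\lambda_y^-$.

(b) We have $\pi(B(x,R/2))\ge1/\gamma$, and each bidder $y$ in this ball bids $z_y$ on the whole ball. All these bids are at least $1/\eta$ with probability at most $e^{-1/(\eta\gamma)}$. This gives the first bound.

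The ball $B(x,r)$ is contained in the cell of $y$ with probability at least $\int_0^{1/\eta}\lambda_y^-e^{-Z^+z}\,dz$. It is contained in the residual cell with probability at least $e^{-Z^+/\eta}$. Hence it is split with probability at most
$$(1-e^{-Z^+/\eta})\frac{Z^+-Z^-}{Z^+}\ \le\ 2\,\frac{Z^+-Z^-}{Z^++\eta}\ \le\ 2\big(\Phi(\rho+r)-\Phi(\rho-r)\big),$$
where $\Phi(\xi)=\ln(Z(\xi)+\eta)$ is non-decreasing. The average over $\rho$ is at most $\frac{4r}R(\Phi(2R+r)-\Phi(R-r))$. It remains to use $\Phi\le\ln2$, $\Phi(R/2)\ge\ln(1/\gamma+\eta)$, and $4e^\eta\le5$.

(c) We may assume $Y\neq\emptyset$. The cell of $y$ meets $B(x,r)$ with probability at most $\int_0^{1/\eta}\lambda_y^+e^{-Z^-z}\,dz$. The residual cell does so with probability at most $e^{-Z^-/\eta}$. These bounds sum to at most $Z^+/Z^-\le e^{2\beta r}$.

(d) Fix $y\in Y$ and condition on everything except $z_y$. The cell of $y$ is $\{x':z_y<\theta(x')\}$, where $\theta(x')$ is $e^{-\beta(d(x',y)-\rho)^+}$ times the minimum of $1/\eta$ and the other bids for $x'$. The function $\ln\theta$ is $2\beta$-Lipschitz, so $\theta$ varies by a factor of at most $e^{4\beta}$ on a star.

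Order the stars by the maximum of $\theta$ on them, and let $\theta_1\ge\theta_2$ be the two largest maxima, with missing ones set to 0.

- If $z_y\ge\theta_1$, the cell meets no star.
- If $\theta_2\le z_y<\theta_1e^{-4\beta}$, it contains the first star and meets no other.
- If $z_y<\theta_2e^{-4\beta}$, it contains two stars.

So the cell is deficient only if $z_y\in[\theta_ie^{-4\beta},\theta_i)$ for some $i\in\{1,2\}$.

The cell meets $B(x,r)$ exactly when $z_y<\theta^*$, where $\theta^*$ is the maximum of $\theta$ on this ball. Thus only an interval with $\theta_ie^{-4\beta}<\theta^*$ is relevant. Since $z_y$ has a decreasing density, such an interval has probability at most $(e^{4\beta}-1)\mathbf{Pr}[z_y<\theta^*]$. We sum over $i$ and $y$ and apply the estimate from (c). □

### 3.2 The hierarchy

For the rest of this section, $T=4^s$ is larger than a suitable absolute constant, and all constants hidden by $\mathcal O(\cdot)$ are absolute. We are given demands with at most $T$ labels, lengths in $[1,T^8]$, and weights $w_e>0$. Let $w(a)$ be the total weight of the demands with anchor $a$, and let $W=w(P)$. We set
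$$R_j=4^j,\qquad M=T^6,\qquad \Lambda=T^{33},\qquad \eta=\Lambda^{-2}.$$

Choose $J$ uniformly from $\{7s+1,\dots,8s\}$, and let $K=R_J$. We condition on $J$ until the last step of the analysis. From now on, $\beta=132\ln T/K$ is the parameter of SoftPartition at scale $K$, and $r=1/\beta$. Note that $4M\le r\le K/4$.

A demand is *eligible* if $\ell_e\le K/2$, and *short* if $\ell_e=1$. An anchor $a$ is *sparse* if $w(B(a,r))<M\,w(a)$. In the complete graph on $P$ with lengths $d$, reset to zero the edge between the ends of each short demand with a sparse anchor. Let $d^*$ be the resulting shortest path pseudometric.

**Claim 4** $\ d^*\le d\le 2d^*+2M$.

**Proof:** Among any $M$ sparse anchors, two are at distance more than $r$. Otherwise the lightest of them would not be sparse.

Take a simple shortest path for $d^*(x,y)$, and let $f$ be the number of its zero edges. A subpath with $2M$ zero edges visits at least $M$ sparse anchors, so its $d$-length exceeds $4M$. Its zero edges account for at most $2M$ of this, so its $d^*$-length is at least $2M$. Cutting the path into such subpaths gives $f\le d^*(x,y)+2M$. Finally, $d(x,y)\le d^*(x,y)+f$. □

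> **Hierarchy**
>
> 1. For $0\le j<J$, let $Q_j=$ SoftPartition$(d,w,R_j,\eta)$. Let $Q_J=$ SoftPartition$(d^*,w,K,\eta)$. The calls are independent.
> 2. Let each of $Q_{J+1},\dots,Q_{J+6}$ consist of one residual cell $P$.
> 3. The *blocks* of level $j$ are the parts of the common refinement of $Q_j,\dots,Q_{J+6}$.
> 4. Let $\Pi_{-1}$ consist of the singletons. For $j=0,\dots,J+6$, form the parts of $\Pi_j$, called *nodes*, as follows. A block of level $j$ inside an ordinary cell of $Q_j$ is a node. In every other block of level $j$, unite the nodes of $\Pi_{j-1}$ that have the same $(R_j/64)$-leader.

Every node lies in a block of its level, so the partitions $\Pi_j$ are well defined and nested. Each ordinary cell of $Q_J$ is a node of $\Pi_J$. Balls, diameters, and leaders below refer to $d$. Since $d^*\le d$, a $d$-ball is contained in the $d^*$-ball with the same center and radius.

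**Claim 5** *The nodes of $\Pi_j$ have diameter at most $13R_j$, and $\mathbf E\big[\sum_{v\in\Pi_j}m_{R_j/64}(v)\big]\le2T^{11}W$.*

**Proof:** A node inside an ordinary cell has diameter at most $6R_j$ if $j<J$, and at most $12K+2M$ if $j=J$. By induction, any other node has diameter at most $4R_j/64+2\cdot13R_j/4\le13R_j$.

Nodes with the same leader $y$ lie in distinct blocks, and these blocks meet $B(y,R_j/32)$. By independence and Lemma 3(c), the expected number of such blocks is at most
$$\prod_{i=j}^J\exp\Big(\eta+2\cdot\frac{132\ln T}{R_i}\cdot\frac{R_j}{32}\Big)\le 2T^{11}.$$
Now apply (2). □

### 3.3 Relocating anchors

Next we repair the hierarchy by moving a few anchors. Let $j_e$ be the least $j$ such that
$$\ell_e\le R_j/128\qquad\text{and}\qquad w(B(a_e,R_j/128))\ge\Lambda\,w(a_e),$$
and let $j_e=\infty$ if there is none. This number does not depend on any random choice.

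A short demand is *cut* if its ends lie in different cells of $Q_J$. By Lemma 3(b), this has probability $\mathcal O(\beta)$. The anchor of a cut demand is not sparse, because points at $d^*$-distance zero receive the same bids.

For each label $A$ we define a family of stars. There is one star for each anchor $a$ of a short demand with label $A$. It consists of $a$ and the clients of all short demands with anchor $a$ and label $A$.

Suppose that an end of a cut demand $e$ lies in an ordinary cell of $Q_J$ that is not deficient for the stars of $A_e$. This cell meets the star of $e$ without containing it, so it contains two stars. We fix a point of $A_e\setminus\{a_e\}$ in the cell and call it a *spare* of $e$.

Demands now make deposits into accounts. An account is specified by a type, a level, a node of that level, and a label.

- **Type I.** Let $e$ be eligible with $j=j_e\le J+6$. Each end of $e$ deposits $w_e$ into the account of label $A_e$ at its node $v\in\Pi_j$. The account is *funded* if its total is at least $T^{-22}m_{R_j/64}(v)$.
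- **Type II.** Let $e$ be cut. Each end of $e$ whose cell $v$ in $Q_J$ is deficient for $A_e$ deposits $w_e$ into the account of label $A_e$ at $v\in\Pi_J$. The account is *funded* if its total is at least $T^{-3}m_{2r}(v)$.

By (1), a funded account with a deposit from $e$ holds
$$\text{at least }T^{11}w(a_e)\text{ for type I,}\qquad\text{at least }T^3w(a_e)\text{ for type II.} \tag{3}$$

> **Relocate**
>
> 1. Each funded account independently picks one of its deposits, with probability proportional to its amount, and *requests* the anchor of that demand.
> 2. Each requested point grants one of its requests, of type I if possible.
> 3. A point that grants the request of a node $v$ of level $j$ is moved. It becomes a singleton below level $j$, and it joins $v$ and the ancestors of $v$ from level $j$ on.

Let $\Pi'_0,\dots,\Pi'_{J+6}$ be the resulting nested partitions. A point moved to a node of level $j$ is within distance $R_j$ of that node. So the parts of $\Pi'_j$ have diameter at most $15R_j$.

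We call an eligible demand *spoiled* if

1. one of its ends is requested,
2. it has a deposit in an account that is not funded,
3. it has a deposit in an account whose request is refused, or
4. one of its spares is requested.

**Claim 6** *The expected total weight of the spoiled demands is at most $W/(KT)$.*

**Proof:** Condition on the partitions, and let $a$ be an anchor. Each demand makes at most two deposits of each type. By (3), $a$ gets a type I request with probability at most $2T^{-11}$. It gets a type II request with probability at most $2T^{-3}\varphi(a)$, where $\varphi(a)\le1$ is the fraction of $w(a)$ that comes from cut demands. The same bounds hold for the requests of the other accounts once the choice of one account is fixed. Over the choice of the partitions, $\mathbf E[\varphi(a)]=\mathcal O(\beta)$.

Only a cut demand has spares or type II deposits. A type I request can lose only to another type I request. Therefore each of the events 1, 3, and 4 has probability $\mathcal O(T^{-11}+\beta T^{-3})$ for every demand.

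It remains to bound the total in the accounts that are not funded. For type I, Claim 5 bounds its expectation by $(J+7)\cdot T\cdot T^{-22}\cdot2T^{11}W$. For type II, fix a label. By Lemma 3(d), an expected $\mathcal O(\beta)$ deficient cells meet any given ball of radius $4r$. By (2), the expected total over all labels is at most $T\cdot T^{-3}\cdot\mathcal O(\beta)W$.

Since $K\le T^8$ and $K\beta=\mathcal O(\log T)$, all contributions sum to $\mathcal O(T^{-2}\log T)\cdot W/K$. □

**Claim 7** *Let $e$ be eligible and not spoiled, and let $0\le j\le J+6$. Then $\Pi'_j$ serves $e$ in each of the following cases:*

*(a) the ends of $e$ share a node of $\Pi_j$;*

*(b) $j\ge j_e$;*

*(c) $j\ge J$, $e$ is short, and neither end lies in the residual cell of $Q_J$.*

**Proof:** The ends of $e$ are not moved, which gives (a). In case (b), the level-$j_e$ node of each end receives a point of $A_e$. This point is not $a_e$, because $a_e$ is not requested. In case (c), if $e$ is not cut then (a) applies. Otherwise each end either keeps its spare or receives a point of $A_e\setminus\{a_e\}$ through its type II deposit. □

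### 3.4 The cost of the scheme

For an eligible demand, let $\tau(e)=R_j$ for the first $j$ such that $\Pi'_j$ serves $e$. If there is no such $j$, we call $e$ *open* and put $\tau(e)=R_{J+6}$. The next lemma collects what we need from this section. Its main point is the small coefficient with which the short demands enter (5).

**Lemma 8** *There is an absolute constant $C_0$ such that in expected polynomial time one can find $K=4^J\in[T^7,T^8]$ and nested partitions $\Pi'_0,\dots,\Pi'_{J+6}$, where the parts of $\Pi'_j$ have diameter at most $15R_j$, with*
$$\sum_{e\text{ eligible}}w_e\tau(e)\ \le\ C_0\log T\cdot\sum_e w_e\ell_e, \tag{4}$$
$$K\sum_{e\text{ open}}w_e\ \le\ C_0\sum_{e\text{ not short}}w_e\ell_e+\frac{6W}T. \tag{5}$$

**Proof:** Fix a demand $e$, and write $a=a_e$ and $\ell=\ell_e$. Let
$$I=\{j: R_j\ge2\ell,\ j\le j_e-7\},\qquad\gamma_j=\frac{w(B(a,32R_j))}{w(B(a,R_j/2))}.$$
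For $j\in I$ we have $j+6<j_e$ and $\ell\le R_{j+6}/128=32R_j$. Hence $w(B(a,32R_j))<\Lambda w(a)$. Since $32R_j=R_{j+3}/2$, the logarithms telescope, and
$$\gamma_j\le\Lambda\ \text{ for }j\in I,\qquad\sum_{j\in I}\ln\gamma_j\le3\ln\Lambda. \tag{6}$$

We may use $\gamma=\gamma_j$ in Lemma 3(b) for $Q_j$. This includes $j=J$, because by Claim 4 the $d^*$-ball of radius $9K$ around $a$ lies in $B(a,32K)$. Put $g_i=\ln(2\gamma_i)$ for $i\in I$ and $g_i=\ln(2/\eta)$ otherwise.

Let $S_j$ be the event that $\Pi_j$ separates the ends of $e$. This event requires that $a$ be in the residual cell of $Q_j$, or that some $Q_i$ with $i\ge j$ separate the ends. So, for $j\in I$ with $j\le J$,
$$\mathbf{Pr}[S_j]\le2e^{-\Lambda}+5\ell\sum_{i=j}^J g_i/R_i. \tag{7}$$

*The bound on $\tau$.* Let $e$ be eligible, let $j^*=\min\{j_e-7,J\}$, and let $j_0$ be the least $j$ with $R_j\ge2\ell$. If $e$ is not spoiled, then $\tau(e)\le4^7R_{j^*}$ by Claim 7(b) and the definition of $\tau$. Together with Claim 7(a), this gives
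$$\tau(e)\le4^7\Big(R_{j_0}+\sum_{j=j_0}^{j^*}R_j\cdot\mathbf 1[S_j]\Big).$$
By (7) and (6), the expectation of the right-hand side is
$$\mathcal O(\ell)\cdot\Big(1+\sum_{i=j_0}^{j^*}\ln(2\gamma_i)+\sum_{i>j^*}4^{j^*-i}\ln(2/\eta)\Big)=\mathcal O(\ell\log T).$$
By Claim 6, the spoiled demands add $\mathcal O(W/T)$ in expectation. Since $W\le\sum_ew_e\ell_e$, the left-hand side of (4) has expectation $\mathcal O(\log T)\sum_ew_e\ell_e$.

*The open demands.* The spoiled demands contribute at most $W/T$ to the expectation of the left-hand side of (5). If $e$ is open and not spoiled, then $J\in I$ by Claim 7(b).

If such a demand is short, then by Claim 7(c) one of its ends lies in the residual cell of $Q_J$. For $J\in I$ this has probability at most $2e^{-\Lambda}\le1/(KT)$. So these demands contribute at most $W/T$.

If it is not short, we use that $S_J$ occurs. For $J\in I$, (7) gives $K\cdot\mathbf{Pr}[S_J]\le1+5\ell\ln(2\gamma_J)$. We now average over the $s$ choices of $J$. The set $I$ does not depend on $J$, so by (6) the contribution of $e$ is at most
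$$w_e\big(1+5\ell(\ln2+3\ln\Lambda/s)\big)=\mathcal O(w_e\ell).$$

By Markov's inequality, with probability at least $1/3$ both left-hand sides are at most three times their expectations. We can test (4) and (5), and we repeat the construction until they hold. □

## 4 Random ultrametrics that preserve distances to sets

We now apply Lemma 8 to one range of scales after another. Let $T_0$ be a sufficiently large absolute constant. A set of $N$ demands is *$T$-bounded* if $T\ge T_0$ is a power of four and, for every $x>0$, the demands with lengths in $[x,NT^9x]$ have at most $T$ labels.

**Lemma 9** *Consider $N$ demands that are $T$-bounded, with weights such that $\sum_ew_e\ell_e=1$ and $w_e\ell_e\ge1/(2N)$ for all $e$. In expected polynomial time one can find a dominating ultrametric $u$ with $\sum_ew_e\tau_u(e)=\mathcal O(\log T)$.*

**Proof:** Let $C_1=47\cdot4^6$. We maintain a partition whose parts have diameter at most $\delta$. Every demand that has not been discarded is *fresh* or *old*. Fresh demands have $\ell_e\ge\delta/(2C_1)$, and old ones have $\ell_e\le\delta$. Initially the parts are singletons, $\delta=\min_e\ell_e$, and all demands are fresh. We repeat the following round while demands remain.

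> 1. If there is no old demand and every fresh length exceeds $\delta$, raise $\delta$ to the least fresh length.
> 2. The old demands and the fresh demands with $\ell_e\le T^8\delta$ are *active*.
> 3. Pick a representative of each part, and use the metric $d/(3\delta)$ on the representatives. Replace the ends of each active demand by their representatives, its label by the representatives of the parts that meet the label, and its length by $\max\{1,\ell_e/\delta\}$.
> 4. Apply Lemma 8. Lift each $\Pi'_j$ to $P$ and append it to our sequence with value $47R_j\delta$.
> 5. Discard the eligible demands that are served, and declare the open ones old. Continue with the last partition and with $\delta\leftarrow C_1K\delta$.

The lengths in step 3 are valid because $(\ell_e+2\delta)/(3\delta)\le\max\{1,\ell_e/\delta\}$. A lifted part has diameter at most $45R_j\delta+2\delta\le 47R_j\delta$. If a partition serves a modified demand, then its lift serves the original demand. Old demands are short in step 3, and so they are eligible. The invariants are maintained, since eligible demands have $\ell_e\le K\delta/2$ and all other remaining demands have $\ell_e>K\delta/2$. We check below that there are at most $T$ active labels.

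For round $i$, with $\delta$ as it is after step 1, let
$$X_i=\delta\sum_{e\text{ old}}w_e,\qquad Y_i=\sum_{e\text{ fresh and active}}w_e\max\{\delta,\ell_e\}.$$
After its first active round a demand has $\ell_e\le T\delta$. So it is fresh and active in at most two rounds, and $\sum_iY_i\le4C_1$. By (5),
$$X_{i+1}\le C_1\big(C_0Y_i+6(X_i+Y_i)/T\big)\le (C_0C_1+1)Y_i+X_i/2 .$$
Since $X_1=0$, we get $\sum_iX_i\le C_2$ for an absolute constant $C_2$.

The bound $X_i\le C_2$ uses only the rounds before $i$. It implies that every old demand in round $i$ has $\ell_e\ge1/(2Nw_e)\ge\delta/(2C_2N)$. Thus all active lengths lie in $[\delta/(NT),T^8\delta]$, and there are at most $T$ active labels. By induction, Lemma 8 applies in every round. It also follows that each demand is active in $\mathcal O(\log(2N))$ rounds. Every round has an active demand, so the number of rounds is polynomial.

We end the sequence with $\{P\}$ and a sufficiently large value. A demand that is discarded in a round has $\tau_u(e)\le47\delta\,\tau(e)$ in that round. By (4),
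$$\sum_ew_e\tau_u(e)\le47C_0\log T\cdot\sum_i(X_i+Y_i)=\mathcal O(\log T).\qquad\square$$

**Theorem 10** *For every $T$-bounded set of demands, one can compute in expected polynomial time a distribution over dominating ultrametrics with $\mathbf E[\tau_u(e)]\le\mathcal O(\log T)\cdot\ell_e$ for every demand $e$.*

**Proof:** Given a probability vector $q$ on the demands, apply Lemma 9 with $w_e=(q_e+1/N)/(2\ell_e)$. The numbers $x_e=\tau_u(e)/\ell_e$ satisfy $\sum_eq_ex_e\le\alpha$ and $x_e\le N\alpha$, for a fixed $\alpha=\mathcal O(\log T)$.

Repeat this $L=\lceil N\ln(2N)\rceil$ times. In each step take $q_e$ proportional to $\exp(s_e/(N\alpha))$, where $s_e$ is the sum of the earlier values $x_e$. Since $e^z\le1+2z$ on $[0,1]$, each step multiplies $\sum_e\exp(s_e/(N\alpha))$ by at most $1+2/N$. At the end, $s_e\le N\alpha\ln N+2L\alpha\le3L\alpha$ for every $e$. We return the uniform distribution on the $L$ ultrametrics. □

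This yields our main theorem.

**Theorem 11** *For any $t\ge2$ non-empty sets $A_1,\dots,A_t\subseteq P$, one can compute in expected polynomial time a distribution over dominating ultrametrics $u$ such that*
$$\mathbf E[u(p,A_i)]\le\mathcal O(\log t)\cdot d(p,A_i)\qquad\text{for all }p\in P\text{ and }1\le i\le t.$$

**Proof:** For every $i$ and $p\notin A_i$, create a demand with client $p$, label $A_i$, and length $d(p,A_i)$, anchored at a nearest point of $A_i$. Apply Theorem 10 with the least power of four $T\ge\max\{t,T_0\}$. □

A *location problem* asks to minimize $o(F)+\sum_p\mu(p)\,d(p,F)$ over a family of feasible non-empty sets $F\subseteq P$. The family, the opening costs $o(F)\ge0$, and the client weights $\mu(p)\ge0$ are arbitrary, but they do not depend on the metric. Examples are k-median, facility location, and matroid and knapsack median. Taking an optimal solution of the $i$th problem as $A_i$ gives the following.

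**Corollary 12** *Any $t\ge2$ location problems on $(P,d)$ have a common $\mathcal O(\log t)$-preserving random ultrametric.* □

Theorem 11 and Corollary 12 are tight, by the following fact from [17]. Recall that every tree metric is an $\ell_1$-metric.

> (∗) There are cubic expanders with arbitrarily many edges $m$ such that every $\ell_1$-metric that dominates the shortest path metric has average edge length $\Omega(\log m)$.

For each edge $\{x,y\}$ of such a graph, take the problem whose only client is $x$ and whose only feasible set is $\{y\}$.

## 5 A single ultrametric

A bound independent of $n$ holds even without randomization. The proof does not use the previous sections.

**Theorem 13** *For any non-empty sets $A_1,\dots,A_t\subseteq P$ there is a dominating ultrametric $u$ with $u(p,A_i)\le144\,t^4\,d(p,A_i)$ for all $p$ and $i$.*

**Proof:** Consider a partition whose parts have diameter at most $\delta$. We will coarsen it to diameter $12t^2\delta$ so that the part of $p$ meets $A_i$ whenever $d(p,A_i)\le\delta$. Starting with the singletons and the least positive distance, and repeating this step, gives stretch at most $(12t^2)^2$.

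A part *has* index $i$ if it meets $A_i$. It *needs* $i$ if it is within distance $\delta$ of $A_i$. For a family $Y$ of parts, let $\chi(Y)$ be the set of indices that its members have. Call $Y$ *closed* if its members need only indices in $\chi(Y)$. Call $Y$ *admissible* if it is non-empty and closed, and its union has diameter at most $3t\delta(|\chi(Y)|+1)$.

Every part $v$ belongs to a closed family $Y_v$ whose union has diameter at most $(2t+1)\delta\le3t\delta$. To find it, start with $\{v\}$. While a member needs a missing index, add a part that has this index and is within distance $\delta$ of that member. There are at most $t$ additions.

Now choose *cores* one at a time, for as long as possible. Each core maximizes $|\chi|$ among the admissible families that are disjoint from the earlier cores.

Let $v$ be a part in no core. Since $Y_v$ is admissible, it shares a part with some core. Let $Y$ be the earliest such core. Then $Y\cup Y_v$ is closed, it avoids all earlier cores, and its diameter exceeds that of $Y$ by at most $3t\delta$. If $\chi(Y_v)\not\subseteq\chi(Y)$, then $Y\cup Y_v$ would be admissible and would have been preferred to $Y$. So $Y$ has every index that $v$ needs, and we attach $v$ to $Y$.

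Each core together with its attached parts forms a new part. Its diameter is at most $3t(t+1)\delta+6t\delta\le12t^2\delta$. □

## 6 $\mathcal O(\log\log n)$-preserving embeddings for min-sum k-clustering

The *min-sum k-clustering* problem asks for a partition into at most $k$ clusters that minimizes the sum of $d(p,q)$ over the unordered pairs lying in a common cluster.

We treat a more general objective. Fix a constant $c$. A *size weight* is a positive non-decreasing function $h$ with $h(2s)\le c\,h(s)$. The $h$-cost of a clustering with centers $c_C\in C$ is
$$\sum_Ch(|C|)\sum_{p\in C}d(p,c_C).$$
The choice $h=1$ is k-median, and $h(s)=s$ is *balanced k-median*. In every metric, the min-sum optimum lies between half the balanced k-median optimum and that optimum. The lower bound follows by averaging over the center of each cluster, and the upper bound by the triangle inequality.

Sending each point to its nearest center in the tree may create very large clusters. The next lemma splits them and restores the number of clusters by merging others. This is where we use both sides of Definition 2.

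**Lemma 14** *Consider disjoint clusters with sizes in $(s/2,s]$, for an integer $s$, and let $F$ be the set of their centers. For each of their points $p$, let $e_p$ be a demand with client $p$ and label $F$, anchored at the center $c_p$ of $p$. For every ultrametric $u$, these points can be regrouped into at most $|F|$ clusters of size at most $10s$, so that the total $u$-distance to the centers is at most $6\sum_p\tau_u(e_p)$.*

**Proof:** For $f\in F$, let $\nu(f)=u(f,F\setminus\{f\})$. Call $p$ a *stray* if $\tau_u(e_p)<u(p,c_p)$. A stray has $\nu(c_p)\le\tau_u(e_p)$. Place each stray at a $u$-nearest point of $F$, and every other point at its own center. This costs at most $\sum_p\tau_u(e_p)$.

At each $f\in F$, split off as many clusters of exactly $4s$ strays as possible. The remaining points at $f$ form its *main cluster*, of size at most $5s$. If there are $z$ strays and $q=\lfloor z/s\rfloor$, then we have created at most $q/4$ extra clusters. If $q=0$, we are done.

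Let $D$ consist of the $q$ centers with the smallest values of $\nu$. Each original cluster contains at most $s$ strays, so
$$s\sum_{f\in D}\nu(f)\le\sum_{p\text{ stray}}\nu(c_p)\le\sum_p\tau_u(e_p). \tag{8}$$

A minimum spanning tree of $(F,u)$ joins every $f$ to a neighbor $g(f)$ at distance $\nu(f)$. By two-coloring this tree we find $D'\subseteq D$ with $|D'|\ge q/2$ and $g(D')\cap D'=\emptyset$. For each $g\in F$, pair up the points $f\in D'$ with $g(f)=g$. If one is left over, pair it with $g$. This gives at least $q/4$ disjoint pairs. By the ultrametric inequality, each pair has a member $f\in D'$ at distance at most $\nu(f)$ from its partner.

Move the main cluster of this member to its partner, and merge the two main clusters. At most $|F|$ clusters remain, each of size at most $10s$. By (8), the moves cost at most $5\sum_p\tau_u(e_p)$.

Finally, for a cluster placed at $f$, choose as its center the member nearest to $f$. In an ultrametric this increases the distance of no member. □

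**Theorem 15** *Let $n\ge4$. Consider $q\ge1$ instances, each consisting of a subset of $P$ to be clustered and a size weight. There is a random ultrametric on $P$ that is $\mathcal O(\log q+\log\log n)$-preserving for all these instances and all $k$. In particular, every metric space has a random ultrametric that is $\mathcal O(\log\log n)$-preserving for min-sum k-clustering, balanced k-median, and k-median, for all $k$.*

**Proof:** Fix an instance with size weight $h$, and let $\mathit{Opt}_k$ be its optimum with at most $k$ clusters. If $\mathit{Opt}_k=0$, then all clusters are singletons, and the cost is zero in every metric.

For every integer $b$ such that $\mathit{Opt}_k\in[2^b,2^{b+1})$ for some $k$, take the least such $k$ and an optimal clustering $\mathcal C_b$ for it. Divide its clusters into classes with sizes in $(s/2,s]$, for $s=1,2,4,\dots$. For each class create the demands of Lemma 14, with lengths
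$$\ell_p=\max\Big\{d(p,c_p),\ \frac{2^b}{n\,h(n)}\Big\}\ \le\ \frac{2^{b+1}}{h(1)}.$$

Over all instances there are $N\le qn^2$ demands. Since $h(n)/h(1)\le n^{\mathcal O(1)}$, a range $[x,NT^9x]$ contains lengths from only $\mathcal O(\log(qnT))$ clusterings $\mathcal C_b$ of each instance. These have $\mathcal O(q\log n\log(qnT))$ labels in total. So the demands are $T$-bounded for some $T=(q\log n)^{\mathcal O(1)}$. Let $u$ be given by Theorem 10.

Let $\mathit{Opt}_k\in[2^b,2^{b+1})$, and apply Lemma 14 to each class of $\mathcal C_b$. The result has at most $k$ clusters. An original cluster $C$ of class $s$ satisfies $h(10s)\le c^5h(|C|)$. Hence the expected $h$-cost in $u$ is at most
$$6c^5\sum_{C\in\mathcal C_b}h(|C|)\sum_{p\in C}\mathbf E[\tau_u(e_p)]\ \le\ \mathcal O(\log T)\cdot(2^{b+1}+2^b)\ \le\ \mathcal O(\log T)\cdot\mathit{Opt}_k.\qquad\square$$

## 7 A matching lower bound

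We show that min-sum clustering, as $k$ varies, can test each edge of a graph of size $\Theta(\log n/\log\log n)$ separately. In this section, $\mathit{Opt}_k$ denotes the min-sum optimum.

**The construction.** Let $G=(V,E)$ be a connected graph of maximum degree at most 3 with $m\ge3$ edges. Color its edges with $1,\dots,5$ so that adjacent edges get different colors. Number the edges $e_1,\dots,e_m$ in order of non-decreasing color $\kappa_j$. Put
$$D=100m^2,\qquad n_j=D^{\,4^{\kappa_j}m+j},\qquad H=D^3n_m^2 .$$
Then $n_{j+1}\ge Dn_j$. If $i<j$ and the edges $e_i,e_j$ are adjacent, then $n_j\ge D^3n_i^2$.

Give the edges of $G$ length 1, and put a group $H_v$ of $H$ points, called a *hub*, at each vertex $v$. For every edge $e_j$ and each of its endpoints $v$, attach to $v$ a pendant edge of length $1/(mDn_j)$. Put a group $L_{j,v}$ of $n_j$ points at its far end. The number of points is $n=D^{\Theta(m)}$. For distinct points, let $d$ be their shortest path distance plus $1/n^2$.

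Let $k_0=|V|$ and $k_j=|V|+2(m-j)+1$ for $1\le j\le m$. Clustering each hub with its pendant groups gives
$$\mathit{Opt}_{k_0}(d)\le 2H/D+(3n_m)^2+1\le3H/D. \tag{9}$$
For $j\ge1$, put all groups $L_{i,v}$ with $i\le j$ into one cluster, and let every other group be a cluster. The groups with $i<j$ have at most $3n_j/D$ points in total, so
$$\mathit{Opt}_{k_j}(d)\le1.1\,n_j^2+(3n_j/D)\cdot3n_j\cdot(m+1)+1\le2n_j^2. \tag{10}$$

**Lemma 16** *Let $d'\ge d$ be a metric with $\mathit{Opt}_{k_0}(d')\le H/8$ and $\mathit{Opt}_{k_j}(d')\le Dn_j^2/2$ for all $j\ge1$. There are points $x_v\in H_v$ such that, for every edge $e_j=\{v,v'\}$,*
$$d'(x_v,x_{v'})\le2\,\mathit{Opt}_{k_j}(d')/n_j^2+1 .$$

**Proof:** Consider a clustering with at most $k$ clusters and $k+1$ disjoint non-empty sets. For two of the sets, let $\sigma(S,S')$ be the fraction of the pairs in $S\times S'$ that share a cluster. If we pick a random point from each set, then two of the points share a cluster. Hence $\sum\sigma(S,S')\ge1$, where the sum is over unordered pairs of sets. Call $|S||S'|\,d(S,S')$ the *price* of a pair of sets, where $d(S,S')$ is their least distance. The cost of the clustering in $d'$ is at least the sum of $\sigma(S,S')$ times the price.

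Take an optimal $k_0$-clustering for $d'$ and a point $x$ in a pendant group at $v$. Apply the observation to the hubs and $\{x\}$. Every pair other than $(\{x\},H_v)$ has price at least $H$, so $\sigma(\{x\},H_v)\ge7/8$. Thus one cluster contains at least $7H/8$ points of $H_v$ and all the pendant points at $v$. Its cost is at most $H/8$. By averaging, one of these hub points, which we call $x_v$, has total $d'$-distance at most $1/7$ to the pendant points at $v$.

Now take an optimal $k_j$-clustering for $d'$. Apply the observation to the hubs and the groups $L_{i,\cdot}$ with $i\ge j$. Every pair other than $(L_{j,v},L_{j,v'})$ has price at least $Dn_j^2$:

- a pair that includes a hub has price at least $H/(mD)$;
- pendant groups with indices $i<i'$ at the same vertex have price at least $n_{i'}/(mD)\ge Dn_i^2$;
- pendant groups with indices $i,i'$ at different vertices have price at least $n_in_{i'}$, and here $\max\{i,i'\}>j$.

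Hence $\sigma(L_{j,v},L_{j,v'})\ge1/2$. So some pair in $L_{j,v}\times L_{j,v'}$ has $d'$-distance at most $2\,\mathit{Opt}_{k_j}(d')/n_j^2$. The triangle inequality completes the proof. □

**Theorem 17** *For infinitely many $n$ there is an $n$-point metric for which every random $\ell_1$-metric that is α-preserving for min-sum k-clustering for all $k$ has $\alpha=\Omega(\log\log n)$. This applies in particular to random trees. For infinitely many $n$ there is an $n$-point metric for which a single tree requires $\alpha=\Omega(\log n/\log\log n)$.*

**Proof:** We use the construction above. Since $\log n=\Theta(m\log m)$, we may assume $\alpha\le m$. For the embedded metric $d'$, put
$$\rho_0=\frac{\mathit{Opt}_{k_0}(d')}{3H/D},\qquad\rho_j=\frac{\mathit{Opt}_{k_j}(d')}{2n_j^2}\quad(1\le j\le m).$$
By (9) and (10), each of these has expectation at most $\alpha$. So some outcome $d'$ satisfies $m\rho_0+\sum_{j\ge1}\rho_j\le2m\alpha$. Then $\rho_0\le2m$ and $\rho_j\le2m^2$, and Lemma 16 applies.

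The restriction of $d'$ to the points $x_v$ dominates the shortest path metric of $G$. It gives the edge $e_j$ length at most $4\rho_j+1$, so the average edge length is at most $8\alpha+1$. If $G$ is an expander from (∗), we obtain $\alpha=\Omega(\log m)=\Omega(\log\log n)$.

For a single tree, let $G$ be a cycle. Now $\rho_j\le\alpha$ for all $j$, so every edge has length at most $4\alpha+1$. Every tree metric that dominates the $m$-cycle gives some edge length $\Omega(m)$, even if the tree has additional vertices [22, 13]. Hence $\alpha=\Omega(m)=\Omega(\log n/\log\log n)$. □

## References

[1] N. Alon, R. M. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the k-server problem. *SIAM Journal on Computing*, 24(1), 1995.

[2] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. 37th FOCS*, 1996.

[3] Y. Bartal, M. Charikar, and D. Raz. Approximating min-sum k-clustering in metric spaces. *Proc. 33rd STOC*, 2001.

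[4] B. Behsaz, Z. Friggstad, M. R. Salavatipour, and R. Sivakumar. Approximation algorithms for min-sum k-clustering and balanced k-median. *Algorithmica*, 81, 2019.

[5] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *Proc. 12th SODA*, 2001.

[6] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *Proc. 39th FOCS*, 1998.

[7] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *Proc. 12th SODA*, 2001.

[8] S. Chechik. Improved distance oracles and spanners for vertex-labeled graphs. *Proc. 20th ESA*, 2012.

[9] A. Czumaj and C. Sohler. Small space representations for metric min-sum k-clustering and their applications. *Theory of Computing Systems*, 46(3), 2010. Preliminary version in *Proc. 24th STACS*, 2007.

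[10] A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum k-clustering. arXiv:2610.38920, 2026.

[11] M. Elkin, A. Filtser, and O. Neiman. Terminal embeddings. *Theoretical Computer Science*, 697, 2017.

[12] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

[13] A. Gupta. Steiner points in tree metrics don't (really) help. *Proc. 12th SODA*, 2001.

[14] A. Gupta, V. Nagarajan, and R. Ravi. An improved approximation algorithm for requirement cut. *Operations Research Letters*, 38(4), 2010.

[15] D. Hermelin, A. Levy, O. Weimann, and R. Yuster. Distance oracles for vertex-labeled graphs. *Proc. 38th ICALP*, 2011.

[16] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.

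[17] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2), 1995.

[18] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. *Proc. 27th SPAA*, 2015.

[19] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *Proc. 25th SPAA*, 2013.

[20] O. Neiman and A. Spector. Path-reporting distance oracles for vertex-labeled graphs. *Proc. SWAT*, 2026.

[21] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *Journal of Computer and System Sciences*, 72(3), 2006.

[22] Y. Rabinovich and R. Raz. Lower bounds on the distortion of embedding finite metric spaces in graphs. *Discrete & Computational Geometry*, 19(1), 1998.
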